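\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newtheorem{myremark}{Remark}
\newtheorem{myassumptions}{Assumption}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mydefinition}{Definition}
\newtheorem{myproposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\begin{document}

\title{Exact Conditions for Output Regulation of Linear Aperiodic Sampled-Data Systems by Regulators with Constant Matrices}
\author{Claude}
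\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers output regulation of a linear time-invariant plant whose error is sampled at unknown intervals in $[T_1,T_2]$, $T_1>0$. Under the classical stabilizability, detectability and nonresonance assumptions, we give a necessary and sufficient condition for the existence of a linear hybrid regulator with constant matrices, of any order. When the condition holds, there is a solution that is robust to small plant perturbations and consists of a pre-processing internal model, a continuous-time stabilizer and a possibly enlarged holding device. For plants without poles in the open right half-plane, no enlargement is needed, and the condition reduces to the absence of aliasing. For plants whose exponentially unstable part is determined by one output sample, we obtain a Nyquist-type bound on $T_2$ that is sharp over this class. For single-output plants with two distinct positive poles, all other poles stable, and constant exogenous signals, we give the solvability region in closed form. One example is solvable although no quadratic Lyapunov function certifies any pre-processing design.
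\end{abstract}

\section{Introduction}
In output regulation, a controller must stabilize a plant and drive an error signal to zero in the presence of references and disturbances produced by a known exosystem \cite{Francis}. We study the case in which the error is measured only at isolated, irregularly spaced times.

For periodic sampling the problem is well understood \cite{Lawrence}, and robust regulation is possible for arbitrarily large nonpathological periods \cite{WMK}. For aperiodic sampling, emulation applies when transmissions are frequent enough \cite{Astolfi}. Basu, Ferrante and Yoon \cite{BFY} proposed a pre-processing and a post-processing regulator for intervals in $[T_1,T_2]$, and gave sufficient matrix inequalities for each. Sufficient conditions have since been obtained for stochastic sampling \cite{BFF}, for disturbance attenuation \cite{Merco}, and for observers \cite{FS} that generalize those of \cite{FGST}.

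The regulators of \cite{BFY} have constant matrices, so they need neither a clock nor gain scheduling. This restriction is a known source of difficulty. In \cite{HS}, for instance, the synthesis conditions are lossless with respect to a quadratic stability test for clock-dependent controllers, but only sufficient for constant matrices. When such inequalities are infeasible, one cannot tell whether the cause is the Lyapunov function, the architecture, or the problem itself.

\subsection{Contribution}
We settle this question for linear hybrid regulators with constant matrices, under the classical Assumptions~\ref{as:1} and~\ref{as:2} below.
\begin{itemize}
\item Theorem~\ref{th:main} replaces the sufficient conditions of \cite[Theorems~1--3]{BFY} by a necessary and sufficient one. Necessity covers every order and architecture in this class. Sufficiency uses the pre-processing architecture of \cite{BFY} with one change: the holding device may have additional states, which are reset to zero.
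\item Theorem~\ref{th:neutral} treats plants without poles in the open right half-plane. For these, aliasing is the only obstruction, and the controller dimensions of \cite[Problem~1]{BFY} suffice. For the example of \cite{BFY}, which is certified there for $T_1=0.1$ and $T_2=0.3$, the exact range at this $T_1$ is $T_2<\pi$.
\item Theorem~\ref{th:unstable} and Proposition~\ref{pr:two} give explicit limits for two classes of unstable plants. They show that regulation with constant matrices can be impossible even when every sampling sequence preserves observability.
\end{itemize}

The closest exact result known to us is the separation principle of Blanchini, Miani and Mesquine \cite{BMM} for switching systems, where the compensator is told the current mode. We borrow from that work and from \cite{BM} the use of contractive polytopes, set iterations, and observers of higher order than the plant. In our setting the mode is the length of the sampling interval, and the regulator is not given it. The proof of Theorem~\ref{th:neutral} uses a low-gain scaling, in the spirit of results on persistently excited systems \cite{CS}. Nyquist-type conditions for \emph{observability} under irregular sampling are known; see \cite{WLYGX}.

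Section~\ref{sec:prob} states the problem and Section~\ref{sec:out} describes the controller. Section~\ref{sec:main} contains the characterization and the design. Explicit limits and examples are in Section~\ref{sec:exp}, and Section~\ref{sec:con} concludes.

\subsection{Notation}
The Euclidean norm is $|\cdot|$. The maximum norm is $|\cdot|_\infty$, and $\|\cdot\|_\infty$ is the matrix norm it induces. We write $\sigma(\cdot)$ for the spectrum, $\col$ for vertical stacking, $\conv$ for the convex hull, $\otimes$ for the Kronecker product and $\ii$ for the imaginary unit. A set $\Omega$ is symmetric if $\Omega=-\Omega$. A trigonometric polynomial is a finite linear combination of functions $e^{\ii\omega t}$ with arbitrary real frequencies $\omega$.

\subsection{Preliminaries on Hybrid Systems}
Fix $0<T_1\le T_2$ and put $\cI=[T_1,T_2]$. A sequence $\{t_k\}_{k\ge1}$ is \emph{admissible} if $0\le t_1\le T_2$ and $t_{k+1}-t_k\in\cI$ for all $k$. These are the sequences of jump times of the hybrid system \cite{GST}
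\begin{equation}\label{eq:H}
\begin{cases}
\dot\zeta=\mathbb A\zeta,\quad \dot\tau=-1, & \tau\in[0,T_2],\\
\zeta^+=\mathbb J\zeta,\quad \tau^+\in\cI, & \tau=0.
\end{cases}
\end{equation}
We call \eqref{eq:H} globally exponentially stable (GES) if there are $c,\lambda>0$ such that $|\zeta(t)|\le ce^{-\lambda t}|\zeta(0)|$ along every admissible sequence. Since $T_1>0$, this is global exponential stability of the set $\{0\}\times[0,T_2]$ in the sense used in \cite{BFY}.

\begin{mydefinition}
A continuous matrix function $\Phi$ on $\cI$ is \emph{stable} if there are $c>0$ and $\rho<1$ such that $\|\Phi(h_k)\cdots\Phi(h_1)\|\le c\rho^k$ for all $k$ and all $h_i\in\cI$.
\end{mydefinition}

System \eqref{eq:H} is GES if and only if $h\mapsto\mathbb Je^{\mathbb Ah}$ is stable. We use three standard facts.
\begin{itemize}
\item[(F1)] $\Phi$ is stable if and only if, for some $k$, all products of length $k$ have norm less than one. Hence stability persists under uniformly small perturbations.
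\item[(F2)] If $\Phi$ is stable, then $\max_\cI\|\Phi(h)\|<1$ in some induced norm \cite{RS}.
\item[(F3)] A block triangular $\Phi$ with stable diagonal blocks is stable.
\end{itemize}

\section{Problem Formulation}\label{sec:prob}
The plant and the exosystem are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_p&=A_px_p+B_pu+E_pw,\qquad \dot w=Sw,\\
e_p&=C_px_p-F_pw,
\end{aligned}
\end{equation}
with $x_p\in\R^{n_p}$, $u\in\R^{m_p}$, $e_p\in\R^p$ and $w\in\R^q$, $q\geq1$. All eigenvalues of $S$ lie on the imaginary axis, and Jordan blocks are allowed. The error is measured along an unknown admissible sequence. By a \emph{regulator} we mean a system
\begin{equation}\label{eq:reg}
\begin{cases}
\dot\xi=A_r\xi,\quad u=C_r\xi, & t\ne t_k,\\
\xi^+=J_r\xi+L_re_p, & t=t_k,
\end{cases}
\end{equation}
of any finite order, with constant matrices. This class contains both architectures of \cite{BFY} and every linear time-invariant controller fed through a zero-order hold.

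\begin{problem}\label{prob}
Find a regulator with the following properties.
\begin{itemize}
\item[(R1)] For $w=0$ the closed loop is GES.
\item[(R2)] For every $(E_p,F_p)$ there are $c,\lambda>0$ such that $|e_p(t)|\le ce^{-\lambda t}|\col(x_p,\xi,w)(0)|$ for all initial states and all admissible sequences.
\end{itemize}
A solution is \emph{robust} if it also solves the problem for all triples in a neighborhood of $(A_p,B_p,C_p)$.
\end{problem}

The case of a single known pair $(E_p,F_p)$ is treated in Remark~\ref{rm:fixed}.

\subsection{Preliminaries on Linear Output Regulation}
\begin{myassumptions}\label{as:1}
$(A_p,B_p,C_p)$ is stabilizable and detectable.
\end{myassumptions}
\begin{myassumptions}\label{as:2}
For every $\lambda\in\sigma(S)$, the matrix $\left[\begin{smallmatrix}A_p-\lambda I&B_p\\C_p&0\end{smallmatrix}\right]$ has rank $n_p+p$.
\end{myassumptions}

Both assumptions are in force throughout, and both are necessary for Problem~\ref{prob}. The first follows from (R1). If the second fails, a left null vector $(\alpha,\beta)\neq0$ gives
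\[
\tfrac{d}{dt}(\alpha x_p)=\lambda\alpha x_p-\beta e_p+(\alpha E_p-\beta F_p)w .
\]
One can choose $E_p$, $F_p$ and a bounded $w$ for which the last term has a nonzero component along $e^{\lambda t}$. By (R2), $\alpha x_p$ is then unbounded. This contradicts (R1), under which bounded inputs produce bounded states.

\section{Solution Outline by Pre-processing Architecture}\label{sec:out}
\subsection{Proposed Controller}
Let $d$ be the degree of the minimal polynomial of $S$, and let $G_0$ be the companion matrix with ones on the superdiagonal and this characteristic polynomial. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis of $\R^d$, put
\[
G_1=I_p\otimes G_0,\quad G_2=I_p\otimes\mathbf e_d,\quad K_1=I_p\otimes\mathbf e_1^\top .
\]
Let $K=K_0K_1$, where $K_0\in\R^{m_p\times p}$ is chosen in Lemma~\ref{lm:im}. The internal model, stabilizer and holding device are
\begin{equation}\label{eq:pre}
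\begin{aligned}
\mathcal G:&\quad \dot z=G_1z+G_2v, && u=Kz,\\
\mathcal K:&\quad \dot x_c=A_cx_c+B_c\theta, && v=C_cx_c+D_c\theta,\\
\mathcal J:&\quad \dot\theta=H\theta+Ex_c, && \theta^+=\col(e_p,0).
\end{aligned}
\end{equation}
Here $x_c\in\R^{n_c}$, $\theta\in\R^{n_\theta}$ with $n_\theta\ge p$, and only $\theta$ jumps. The extended plant has order $n=n_p+pd$ and matrices
\[
A=\begin{bmatrix}A_p&B_pK\\0&G_1\end{bmatrix},\quad
B=\begin{bmatrix}0\\G_2\end{bmatrix},\quad
C=\begin{bmatrix}C_p&0\end{bmatrix}.
\]
By Assumption~\ref{as:2}, $C$ has full row rank. The architecture of \cite{BFY} is the case $n_\theta=p$, $n_c=n$.

The next lemma is classical internal model theory. We include the proof for completeness.

\begin{mylemma}\label{lm:im}
(a) There is $K_0$ for which $(A,B,C)$ is stabilizable and detectable.

(b) If $(A,C)$ is detectable, then for each $(E_p,F_p)$ there is $\Pi$ with
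\begin{equation}\label{eq:Pi}
\Pi S=A\Pi+\col(E_p,0),\qquad C\Pi=F_p .
\end{equation}

(c) There is $w_0$ such that every $z_0\in\R^{pd}$ equals $Zw_0$ for some $Z$ with $ZS=G_1Z$.
\end{mylemma}
\begin{proof}
(a) We require that $\left[\begin{smallmatrix}A_p-\lambda I&B_pK_0\\C_p&0\end{smallmatrix}\right]$ be nonsingular for $\lambda\in\sigma(S)$, and that $[A_p-\lambda I\ \ B_pK_0]$ have full row rank for $\lambda\in\sigma(A_p)$ with $\re\lambda\ge0$. At these $\lambda$, detectability shows that $\col(A_p-\lambda I,C_p)$ has rank $n_p$, so $A_p-\lambda I$ has rank at least $n_p-p$. Each requirement can therefore be met separately by selecting $p$ columns of $B_p$. Each holds outside the zero set of a nonzero polynomial in $K_0$, so some real $K_0$ meets all of them.

The matrix $\left[\begin{smallmatrix}G_1-\lambda I&G_2\\K_1&0\end{smallmatrix}\right]$ is nonsingular for every $\lambda$. Let $\re\lambda\ge0$. A left null vector $(\alpha,\beta)$ of $[A-\lambda I\ \ B]$ thus has $\beta=0$ and $\alpha B_pK_0=0$, whence $\alpha=0$. Next let $\col(x_p,z)\in\ker(A-\lambda I)\cap\ker C$. If $z\ne0$, then $\lambda\in\sigma(S)$ and the first requirement gives $K_1z=0$, which forces $z=0$. So $z=0$, and $x_p=0$ by Assumption~\ref{as:1}.

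(b) The solutions of $ZS=G_1Z$ consist of $p$ blocks $\col(\alpha,\alpha S,\dots,\alpha S^{d-1})$, each with an arbitrary row $\alpha$. They form a space of dimension $pq$. With $Z$ in this space,
\[
(X,Z)\mapsto(XS-A_pX-B_pKZ,\ C_pX)
\]
acts between spaces of equal dimension. An element $\Pi=\col(X,Z)$ of its kernel satisfies $\Pi S=A\Pi$ and $C\Pi=0$, so it vanishes by detectability. The map is therefore onto.

(c) Take $w_0$ with $w_0,\dots,S^{d-1}w_0$ linearly independent, and use the above form of $Z$.
\end{proof}

From now on $K_0$ is any matrix as in (a), and $F$ is any matrix such that $A+BF$ is Hurwitz.

\subsection{Hybrid Modeling}
In the coordinates $x=\col(x_p,z)-\Pi w$, the extended plant is
\begin{equation}\label{eq:ext}
\dot x=Ax+Bv,\qquad e_p=Cx .
\end{equation}
Its interconnection with $\mathcal K$ and $\mathcal J$ has the form \eqref{eq:H} and is denoted by $\mathcal H_{cl}$.

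\begin{mylemma}\label{lm:rob}
If $\mathcal H_{cl}$ is GES, then \eqref{eq:pre} is a robust solution of Problem~\ref{prob}.
\end{mylemma}
\begin{proof}
Small perturbations of $(A_p,B_p,C_p)$ preserve GES, by (F1), and preserve detectability of $(A,C)$. Lemma~\ref{lm:im}(b) then provides the coordinates \eqref{eq:ext} for each perturbed plant and each $(E_p,F_p)$. This gives (R1) and (R2).
\end{proof}

\section{Main Results}\label{sec:main}
Put $\cN=\ker C$. The following property involves neither the stabilizer nor the holding device.

\begin{property}\label{pp}
There is a norm $\|\cdot\|$ on $\R^n$ such that
\[
\|e^{Ah}x\|<\|x\|\qquad\forall x\in\cN\setminus\{0\},\ \forall h\in\cI .
\]
\end{property}

We also need a certificate of failure. For a nonempty compact convex symmetric set $\Omega\subset\cN$, define
\[
\cT(\Omega)=\cN\cap\conv\{e^{Ah}x:\ h\in\cI,\ x\in\Omega\}.
\]
This is a set of the same kind. The map $\cT$ is monotone and commutes with positive scalings. By compactness and Carath\'eodory's theorem, it also commutes with intersections of decreasing sequences.

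\begin{mydefinition}
Such a set $\Omega$ is \emph{self-covering} if $\Omega\subset\cT(\Omega)$, that is, if every $x\in\Omega$ has a finite representation
\begin{equation}\label{eq:rep}
x=\sum_i\mu_ie^{Ah_i}x^i,\qquad x^i\in\Omega,\ h_i\in\cI,
\end{equation}
with $\mu_i>0$ and $\sum_i\mu_i=1$.
\end{mydefinition}

The individual outputs $Ce^{Ah_i}x^i$ need not vanish, but their average does. We shall see that this is enough to hide $\Omega$ from every regulator \eqref{eq:reg}.

Write $\R^n=\cX_-\oplus\cX_0\oplus\cX_+$ and $x=x_-+x_0+x_+$ for the spectral decomposition of $A$ according to the sign of the real part. For a self-covering set,
\begin{equation}\label{eq:stable}
x_-=0\qquad\forall x\in\Omega .
\end{equation}
Indeed, choose a norm on $\cX_-$ in which $\|e^{At}\|\le e^{-\gamma t}$ with $\gamma>0$. By \eqref{eq:rep}, $m=\max_\Omega\|x_-\|$ satisfies $m\le e^{-\gamma T_1}m$.

\begin{mytheorem}\label{th:main}
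Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\cB$ be the Euclidean unit ball of $\cN$. The following are equivalent.
\begin{itemize}
\item[(i)] Some regulator \eqref{eq:reg} solves Problem~\ref{prob}.
\item[(ii)] The only self-covering set is $\{0\}$.
\item[(iii)] $\cT^k(\cB)\subset\frac12\cB$ for some $k\ge1$.
\item[(iv)] There are $\rho<1$, an integer $r$, and $W\in\R^{r\times n}$, injective on $\cN$, such that
\begin{equation}\label{eq:W}
|We^{Ah}x|_\infty\le\rho|Wx|_\infty\quad\forall x\in\cN,\ h\in\cI .
\end{equation}
\item[(v)] Property~\ref{pp} holds.
\item[(vi)] Problem~\ref{prob} has a robust solution of the form \eqref{eq:pre}, for some $n_c$ and $n_\theta$.
\end{itemize}
\end{mytheorem}
\begin{proof}
\emph{(i)$\Rightarrow$(ii).} Connect the given regulator to the auxiliary system
\begin{equation}\label{eq:aux}
\dot x=Ax+\col(B_p,0)u,\qquad e_p=Cx .
\end{equation}
This is the plant disturbed by $B_pKe^{G_1t}z_0$. By Lemma~\ref{lm:im}(c), the disturbance equals $E_pe^{St}w_0$ with $E_p=B_pKZ$. Apply (R2) with $F_p=0$ to a basis of vectors $z_0$. Superposition gives $c,\lambda>0$ such that
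\begin{equation}\label{eq:auxb}
|e_p(t)|\le ce^{-\lambda t}|\col(x,\xi)(0)|
\end{equation}
for all solutions of this interconnection.

Let $\Phi(h)$ be its transition matrix over a flow of length $h$ followed by a jump. A regulator at rest stays at rest during flow, so
\begin{equation}\label{eq:rest}
\Phi(h)\col(x,0)=\col(e^{Ah}x,\ L_rCe^{Ah}x).
\end{equation}
Let $\Omega$ be self-covering and $x\in\Omega$. From \eqref{eq:rep} and $Cx=0$,
\[
\col(x,0)=\sum_i\mu_i\Phi(h_i)\col(x^i,0).
\]
By iteration, for each $k$ the point $\col(x,0)$ is a convex combination of points $\Phi(h_k)\cdots\Phi(h_1)\col(x',0)$ with $x'\in\Omega$. Each of these is a closed-loop state just after a jump, at a time at least $kT_1$.

Let all these states flow for a further time $s\in(0,T_1)$. Linearity and \eqref{eq:auxb} give
\[
|Ce^{As}x|\le ce^{-\lambda kT_1}\max_{x'\in\Omega}|x'| .
\]
Letting $k\to\infty$ shows that $x$ is unobservable. By detectability $x\in\cX_-$, and $x=0$ by \eqref{eq:stable}.

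\emph{(ii)$\Rightarrow$(iii).} Put $\Omega_0=\cB$ and $\Omega_{k+1}=\cB\cap\cT(\Omega_k)$. These sets decrease to a self-covering set, hence to $\{0\}$. Take $M\ge1$ with $\cT(\cB)\subset M\cB$, and $k_0$ with $\Omega_{k_0}\subset M^{-1}\cB$.

We show by induction that $\cT^k(M^{-k_0}\cB)\subset\Omega_k$. This is clear for $k=0$. If it holds for $k$, then $\cT^{k+1}(M^{-k_0}\cB)$ lies in $\cT(\Omega_k)$. It also lies in $\cB$: by the choice of $M$ if $k<k_0$, and because $\Omega_k\subset M^{-1}\cB$ if $k\ge k_0$. This completes the induction. Hence $\cT^k(\cB)\subset M^{k_0}\Omega_k$, which implies (iii).

\emph{(iii)$\Rightarrow$(iv).} Put $\cT_\epsilon(\Omega)=\cT(\Omega)+\epsilon\cB$. By induction on $j$, the set $\cT_\epsilon^j(\cB)$ decreases to $\cT^j(\cB)$ as $\epsilon\downarrow0$. We can thus fix $\epsilon>0$ and $\rho_0\in(0,1)$ with $\cT_\epsilon^k(\cB)\subset\rho_0^k\cB$. The set
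\[
\Omega=\bigcap_{j=0}^{k-1}\rho_0^{-j}\cT_\epsilon^j(\cB)
\]
is a neighborhood of zero in $\cN$. It satisfies $\cT(\Omega)\subset\rho_0^{-j}\cT_\epsilon^{j+1}(\cB)$ for $0\le j<k$, and therefore $\cT(\Omega)\subset\rho_0\Omega$. Pick $\rho\in(\rho_0,1)$ and a symmetric polytope $\Omega'$ with $\Omega\subset\Omega'\subset(\rho/\rho_0)\Omega$. Then $\cT(\Omega')\subset\rho\Omega'$.

Write $\Omega'=\{x\in\cN:|f_i(x)|\le1,\ i=1,\dots,r\}$, with linear functionals $f_i$ on $\cN$. Let $\mathcal Q=\conv\bigcup_{h\in\cI}e^{Ah}\Omega'$. It is the unit ball of a norm on its span $\mathcal V$, and $|f_i|\le\rho$ on $\cN\cap\mathcal Q$. By the Hahn--Banach theorem, the restriction of $f_i$ to $\cN\cap\mathcal V$ extends to $\mathcal V$ with $|f_i|\le\rho$ on $\mathcal Q$. This extension and $f_i$ agree on $\cN\cap\mathcal V$, so they have a common linear extension to $\R^n$. Take these extensions as the rows of $W$. Then \eqref{eq:W} follows by homogeneity.

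\emph{(iv)$\Rightarrow$(v).} Take $\|x\|=|Wx|_\infty+\epsilon|Cx|$ with $\epsilon>0$ small.

\emph{(v)$\Rightarrow$(ii).} In a nonzero self-covering set, a point of largest norm cannot satisfy \eqref{eq:rep}.

Finally, (iv)$\Rightarrow$(vi) follows from Proposition~\ref{pr:design} below and Lemma~\ref{lm:rob}, and (vi)$\Rightarrow$(i) is immediate.
\end{proof}

Since (i) does not involve $K_0$, the other conditions do not depend on its choice.

\subsection{Regulator Design}
Let $W$ and $\rho$ be as in (iv). Choose $M_1\in\R^{n\times r}$ with range $\cN$ and $M_1Wx=x$ for $x\in\cN$. Put $M_2=(I-M_1W)C^\top(CC^\top)^{-1}$. Then
\begin{equation}\label{eq:id}
\begin{gathered}
CM_1=0,\quad CM_2=I,\quad M_1W+M_2C=I,\\
M_1WM_1=M_1,\quad M_1WM_2=0 .
\end{gathered}
\end{equation}
For $P\in\R^{r\times r}$ define
\[
\Gamma(h,P)=We^{Ah}M_1+P(I-WM_1).
\]
We look for a matrix polynomial $P(h)$, of some degree $l$, with
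\begin{equation}\label{eq:P}
P(0)=I,\qquad\max_{h\in\cI}\|\Gamma(h,P(h))\|_\infty<1 .
\end{equation}
For fixed $W$, $M_1$ and $l$, this is a convex constraint on the coefficients.

Given $P$, consider the controller with states $\hat x\in\R^n$ and $\eta_0,\dots,\eta_l\in\R^r$, with flow
\begin{equation}\label{eq:cf}
\begin{gathered}
\dot{\hat x}=A\hat x+Bv,\qquad v=F\hat x,\\
\dot\eta_i=\eta_{i+1}\ \ (i<l),\qquad\dot\eta_l=0,
\end{gathered}
\end{equation}
and with jumps
\begin{equation}\label{eq:cj}
\begin{gathered}
\hat x^+=\hat x+\Delta,\qquad\eta_i^+=P^{(i)}(0)(\eta_0-W\Delta),\\
\Delta=M_1\eta_0+M_2(e_p-C\hat x).
\end{gathered}
\end{equation}
All its matrices are constant. The chain of integrators generates the dependence on the elapsed time.

\begin{myproposition}\label{pr:design}
If (iv) holds, then \eqref{eq:P} has a solution. For each solution, \eqref{eq:cf}--\eqref{eq:cj} takes the form $(\mathcal K,\mathcal J)$ of \eqref{eq:pre} after a linear change of coordinates, and $\mathcal H_{cl}$ is GES.
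\end{myproposition}
\begin{proof}
\emph{Existence of $P$.} Fix $h\in\cI$. By \eqref{eq:W}, the map $Wx\mapsto We^{Ah}x$ on $W\cN$ has norm at most $\rho$ for $|\cdot|_\infty$. Extend each of its components to $\R^r$ by the Hahn--Banach theorem. This gives $P_h$ with $\|P_h\|_\infty\le\rho$ and $P_hWM_1=We^{Ah}M_1$, so $\Gamma(h,P_h)=P_h$.

By uniform continuity of $e^{Ah}$, we have $\|\Gamma(h,P_{h'})\|_\infty\le(1+\rho)/2$ whenever $|h-h'|$ is small enough. Since $\Gamma$ is affine in $P$, the same bound holds for the piecewise affine interpolant $\bar P(h)$ of the $P_{h'}$ on a fine grid. Approximate $(\bar P(h)-I)/h$ uniformly on $\cI$ by a polynomial $R(h)$. If the error is small enough, $P(h)=I+hR(h)$ satisfies \eqref{eq:P}.

\emph{Stability.} The error $\varepsilon=x-\hat x$ flows according to $\dot\varepsilon=A\varepsilon$. Let $\delta_k$ be the value of $W\varepsilon-\eta_0$ just before the $k$th jump. By \eqref{eq:id}, $\Delta=\varepsilon-M_1\delta_k$. Hence
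\[
\varepsilon^+=M_1\delta_k,\qquad\eta_0-W\Delta=-(I-WM_1)\delta_k .
\]
During the next flow, $\eta_0(t_k+s)=-P(s)(I-WM_1)\delta_k$. With $h=t_{k+1}-t_k$ we obtain
\[
\delta_{k+1}=\Gamma(h,P(h))\,\delta_k .
\]
By \eqref{eq:P}, $\delta_k$ decays exponentially, uniformly over admissible sequences. So do $\varepsilon$ and all $\eta_i$. Finally, $x$ does not jump and obeys $\dot x=(A+BF)x-BF\varepsilon$. This proves GES.

\emph{Structure.} Write \eqref{eq:cj} as $\zeta^+=J\zeta+\bar Le_p$, with $\zeta=\col(\hat x,\eta_0,\dots,\eta_l)$. From $P(0)=I$ and \eqref{eq:id},
\[
C\hat x^+=e_p,\qquad\eta_0^+=\eta_0-W\Delta,\qquad M_1\eta_0^+=0 .
\]
If the jump map is applied again with the same $e_p$, then $\Delta=0$ and the state does not change. Thus $J^2=J$ and $J\bar L=0$. The identity $C\hat x^+=e_p$ shows that $\bar L$ is injective.

Let $x_c$ be coordinates on $\im J$. Let $\theta$ be coordinates on $\ker J$, in a basis that begins with the columns of $\bar L$. Then $x_c^+=x_c$ and $\theta^+=\col(e_p,0)$. The flow and output equations of $(\mathcal K,\mathcal J)$ are arbitrary linear equations in $(x_c,\theta)$, so they include \eqref{eq:cf}.
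\end{proof}

The holding device need not be enlarged if a constant injection gain exists. The construction uses a variant of the observer in \cite{FS}.

\begin{myproposition}\label{pr:static}
If $h\mapsto(I-LC)e^{Ah}$ is stable for some $L$, then Problem~\ref{prob} has a robust solution \eqref{eq:pre} with $n_\theta=p$ and $n_c=n$.
\end{myproposition}
\begin{proof}
Let $\dot{\hat x}=A\hat x+Bv$, $v=F\hat x$ and $\dot\vartheta=-\alpha\vartheta$, with $\vartheta\in\R^p$. At jumps put $\nu=e_p-C\hat x-\vartheta$ and
\[
\hat x^+=\hat x+L\nu,\qquad\vartheta^+=\vartheta+(I-CL)\nu .
\]
The coordinates $\theta=C\hat x+\vartheta$ and $x_c=\hat x-L\theta$ satisfy $\theta^+=e_p$ and $x_c^+=x_c$. As $\alpha\to\infty$, the transition matrix of $\col(x-\hat x,\vartheta)$ over a flow and a jump tends, uniformly on $\cI$, to
\[
\begin{bmatrix}(I-LC)e^{Ah}&0\\(I-CL)Ce^{Ah}&0\end{bmatrix}.
\]
By (F3) and (F1), it is stable for large $\alpha$. GES follows as before, and Lemma~\ref{lm:rob} applies.
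\end{proof}

\begin{myremark}
For a quadratic norm $(x^\top Yx)^{1/2}$, Property~\ref{pp} is a linear matrix inequality in $Y$, parametrized by $h$; compare \cite{FGST}. In that case $L=Y^{-1}C^\top(CY^{-1}C^\top)^{-1}$ makes $I-LC$ the $Y$-orthogonal projection onto $\cN$, so Proposition~\ref{pr:static} applies. Example~2 below shows that quadratic norms do not suffice in general.
\end{myremark}

\begin{myremark}\label{rm:fixed}
Suppose that (R2) is required for one known pair $(E_p,F_p)$ only, and that $A'=\left[\begin{smallmatrix}A_p&E_p\\0&S\end{smallmatrix}\right]$, $C'=[C_p\ \ {-F_p}]$ form a detectable pair. Then a regulator exists if and only if $(A',C')$ has Property~\ref{pp}.

Indeed, (R2) is now \eqref{eq:auxb} for $(A',C')$. The rest of the proof of necessity, and the equivalence of (ii)--(v), are unchanged. For sufficiency, build \eqref{eq:cf}--\eqref{eq:cj} for $(A',\col(B_p,0),C')$; its estimation error does not depend on the input. Replace the feedback by $u=F_0(\hat x_p-X\hat w)+KZ\hat w$, where $A_p+B_pF_0$ is Hurwitz and $\col(X,Z)$ solves \eqref{eq:Pi}.
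\end{myremark}

\section{Explicit Sampling Limits}\label{sec:exp}
We now use coordinates in which $A$ is in real Jordan form. On $\cX_0$ we have $A=\Sigma+N$, where $\Sigma$ is skew-symmetric, $N$ is nilpotent, and the two commute. Put $\cX_1=\ker N\subset\cX_0$. We say that \emph{aliasing occurs} if there are $x\in\cX_1\setminus\{0\}$ and an admissible sequence with $Ce^{At_k}x=0$ for all $k$.

\subsection{Plants without Exponentially Unstable Modes}
\begin{mytheorem}\label{th:neutral}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $A_p$ have no eigenvalue with positive real part. Then Problem~\ref{prob} is solvable if and only if aliasing does not occur. In that case it has a robust solution \eqref{eq:pre} with $n_\theta=p$ and $n_c=n$.
\end{mytheorem}
\begin{proof}
Suppose that a solution exists and that aliasing occurs for $x$. Start \eqref{eq:aux} from $x$, with the regulator at rest. Along the aliasing sequence the regulator stays at rest, so $Ce^{At}x\to0$ by \eqref{eq:auxb}. A trigonometric polynomial that tends to zero vanishes identically. This contradicts detectability.

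Now suppose that aliasing does not occur. We construct $L$ for Proposition~\ref{pr:static}. We take its component in $\cX_-$ to be zero, so by (F3) it suffices to work on $\cX_0$.

\emph{Step 1: the subspace $\cX_1$.} Let $C_1$ and $\Sigma_1$ be the restrictions of $C$ and $\Sigma$ to $\cX_1$. By detectability, $C_1\neq0$. With $\kappa=\|C_1\|^{-2}$, put
\[
\Psi(h)=(I-\kappa C_1^\top C_1)e^{\Sigma_1h}.
\]
Then $|\Psi(h)x|^2\le|x|^2-\kappa|C_1e^{\Sigma_1h}x|^2$. Suppose that products of norm one exist for every length. By compactness there are a unit vector $x$ and a sequence $h_k\in\cI$ such that $|\Psi(h_k)\cdots\Psi(h_1)x|=1$ for all $k$. The inequality then gives aliasing at $t_k=h_1+\dots+h_k$. Hence $\Psi$ is stable by (F1). By (F2), fix a norm in which $\|\Psi(h)\|\le\rho<1$ on $\cI$.

\emph{Step 2: Jordan chains.} A real Jordan block has the form
\[
\dot x^{(i)}=\Sigma_bx^{(i)}+x^{(i+1)},\quad i=1,\dots,m,\quad x^{(m+1)}=0,
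\]
with $\Sigma_b$ skew-symmetric of order one or two. The components $x^{(1)}$ of all blocks form a vector $\varphi\in\cX_1$. For each block with $m\ge2$, choose a Hurwitz polynomial $s^{m-1}+\ell_2s^{m-2}+\dots+\ell_m$.

Let $L^{(1)}$ be the rows of $\kappa C_1^\top$ that belong to $x^{(1)}$. For $\epsilon>0$ and $2\le i\le m$, define the remaining rows of $L$ and new coordinates by
\[
L^{(i)}=\epsilon^{i-1}\ell_iL^{(1)},\qquad\psi^{(i)}=\epsilon^{1-i}x^{(i)}-\ell_ix^{(1)} .
\]
Collect all $\psi^{(i)}$ in $\psi$. The jump $x^+=(I-LC)x$ becomes
\[
\varphi^+=(I-\kappa C_1^\top C_1)\varphi+O(\epsilon)\col(\varphi,\psi),\qquad\psi^+=\psi,
\]
and the flow becomes
\begin{align*}
\dot\varphi&=\Sigma_1\varphi+O(\epsilon)\col(\varphi,\psi),\\
\dot\psi&=(\Sigma_2+\epsilon D)\psi+\epsilon D'\varphi .
\end{align*}
Here $\Sigma_2$, $D$ and $D'$ do not depend on $\epsilon$. The matrix $\Sigma_2$ acts as $\Sigma_b$ on each $\psi^{(i)}$, and $(D\psi)^{(i)}=\psi^{(i+1)}-\ell_i\psi^{(2)}$ with $\psi^{(m+1)}=0$. Thus $D$ is Hurwitz and commutes with $\Sigma_2$.

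In the norm $\|\psi\|^2=\int_0^\infty|e^{Dt}\psi|^2dt$, the map $e^{\Sigma_2t}$ is an isometry, and $\|e^{Dt}\|\le e^{-\gamma_0t}$ for some $\gamma_0>0$. By variation of constants there are $c,\gamma>0$ such that, for small $\epsilon$ and all $h\in\cI$, one flow and one jump lead to a state $(\varphi',\psi')$ with
\begin{align*}
\|\varphi'\|&\le(\rho+c\epsilon)\|\varphi\|+c\epsilon\|\psi\|,\\
\|\psi'\|&\le c\epsilon\|\varphi\|+(1-\gamma\epsilon)\|\psi\| .
\end{align*}
The norm $\|\varphi\|+(2c/\gamma)\|\psi\|$ is therefore multiplied by at most
\[
\max\{\rho+c\epsilon+2c^2\epsilon/\gamma,\ 1-\gamma\epsilon/2\},
\]
which is less than one for small $\epsilon$.
\end{proof}

\subsection{Plants with Exponentially Unstable Modes}
Let $\omega_0$ be the largest modulus of an eigenvalue of $A_p$ or $S$ on the imaginary axis. Let $\omega_+$ be the largest imaginary part of an eigenvalue of $A_p$ with positive real part, with $\omega_+=0$ if there is none. The condition $\cX_+\cap\cN=\{0\}$ says that $C_p$ is injective on the exponentially unstable subspace of $A_p$. By detectability, it holds whenever $\dim\cX_+\le1$.

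\begin{mytheorem}\label{th:unstable}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{itemize}
\item[(a)] If $\cX_+\cap\cN=\{0\}$ and $(\omega_0+\omega_+)T_2<\pi$, then Problem~\ref{prob} has a robust solution for every $T_1\in(0,T_2]$.
\item[(b)] For any $\omega_0,\omega_+\ge0$ and $T_2$ with $(\omega_0+\omega_+)T_2>\pi$, there are $T_1$ and a system \eqref{eq:plant} with these frequencies that satisfies both assumptions and $\cX_+\cap\cN=\{0\}$, and for which Problem~\ref{prob} has no solution.
\item[(c)] If $\cX_+\cap\cN\ne\{0\}$, then for each $\delta>0$ there is $T^*$ such that Problem~\ref{prob} has no solution when $T_2\ge T^*$ and $T_2-T_1\ge\delta$.
\end{itemize}
\end{mytheorem}

The bound in (a) does not depend on the real parts of the unstable poles. The proof uses two lemmas.

\begin{mylemma}\label{lm:face}
Let $\Omega$ be self-covering, and let $\Omega^*$ be the set of maximizers of $|x_0|$ on $\Omega$. Then $Nx_0=0$ on $\Omega$. Moreover, every representation \eqref{eq:rep} of a point $x\in\Omega^*$ has $x^i\in\Omega^*$ and $x_0^i=e^{-\Sigma h_i}x_0$.
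\end{mylemma}
\begin{proof}
The claim is trivial if $x_0=0$ on $\Omega$. Otherwise let $j\ge0$ be the largest integer with $b\coloneqq\max_\Omega|N^jx_0|>0$, and let $\Omega_j$ be the set of maximizers. For $x\in\Omega_j$, \eqref{eq:rep} gives
\[
N^jx_0=\sum_i\mu_ie^{\Sigma h_i}N^jx^i_0 .
\]
Strict convexity of the Euclidean ball forces $e^{\Sigma h_i}N^jx_0^i=N^jx_0$ and $x^i\in\Omega_j$.

It remains to show that $j=0$. If $j\ge1$, then
\[
N^{j-1}x_0=\sum_i\mu_ie^{\Sigma h_i}\big(N^{j-1}x_0^i+h_iN^jx_0^i\big).
\]
So $g(x)=\langle N^{j-1}x_0,N^jx_0\rangle$ satisfies $g(x)=\sum_i\mu_i(g(x^i)+h_ib^2)$ on $\Omega_j$. This is impossible at a minimizer of $g$ on the compact set $\Omega_j$.
\end{proof}

\begin{mylemma}\label{lm:zero}
Let $f$ be a real trigonometric polynomial with frequencies in $[-\omega,\omega]$, where $\omega T_2<\pi$. Let $\{s_k\}$ and $\{s_k'\}$ be sequences with increments in $\cI$. If $\liminf f(s_k)\ge0$ and $\limsup f(s'_k)\le0$, then $f\equiv0$.
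\end{mylemma}
\begin{proof}
By almost periodicity there are $\tau_j\to\infty$ with $f(\cdot+\tau_j)\to f$ uniformly. Let $U$ be a closed interval of length $T_2$. For large $j$, the interval $U+\tau_j$ contains a point of each sequence. Hence $\min_Uf\le0\le\max_Uf$, and $f$ has a zero in $U$.

If $f\not\equiv0$, its zeros are isolated, and consecutive zeros are at most $T_2$ apart. Between them, Wirtinger's inequality gives $\int f^2\le(T_2/\pi)^2\int\dot f^2$. Summing and passing to time averages yields
\[
\overline{f^2}\le(T_2/\pi)^2\,\overline{\dot f^2}\le(\omega T_2/\pi)^2\,\overline{f^2},
\]
which contradicts $\overline{f^2}>0$.
\end{proof}

\begin{proof}
We prove the three parts of Theorem~\ref{th:unstable} through condition (ii) of Theorem~\ref{th:main}.

(a) Let $\Omega$ be self-covering and fix $x\in\Omega^*$. Apply \eqref{eq:rep} to $x$, then to each $x^i$, and so on. This produces an infinite tree. Label each node $(x',s)$, where $s$ is the sum of the intervals on the path from the root.

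By Lemma~\ref{lm:face}, $x'_0=e^{-\Sigma s}x_0$. By \eqref{eq:stable} and $Cx'=0$,
\begin{equation}\label{eq:node}
Cx'_+=-Ce^{-\Sigma s}x_0 .
\end{equation}
Apply a left inverse of $C|_{\cX_+}$. We get $x'_+=g(s)$ at every node, where $g$ is a fixed vector trigonometric polynomial with frequencies in $[-\omega_0,\omega_0]$.

Suppose that $g\not\equiv0$. Choose complex coordinates in which $A|_{\cX_+}$ is upper triangular. Let $g_m$ be the last component of $g$ that does not vanish identically, and let $\lambda=a+\ii\beta$, $a>0$, be the corresponding diagonal entry. At every node, \eqref{eq:rep} gives
\[
g_m(s)=\sum_i\mu_ie^{\lambda h_i}g_m(s+h_i).
\]
Let $f$ be the real or the imaginary part of $e^{\ii\beta s}g_m(s)$. Its frequencies have modulus at most $\omega_0+\omega_+$. The value of $e^{as}f(s)$ at a node is a convex combination of its values at the children.

Always choosing a child of largest value gives a branch on which $f(s_k)\ge e^{-as_k}f(0)$. Always choosing one of smallest value gives a branch on which $f(s'_k)\le e^{-as'_k}f(0)$. By Lemma~\ref{lm:zero}, $f\equiv0$. Hence $g_m\equiv0$, a contradiction.

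So $g\equiv0$, and by \eqref{eq:node} the function $Ce^{-\Sigma s}x_0$ vanishes along every branch. By Lemma~\ref{lm:zero} it vanishes identically. Since $x_0\in\cX_1$, detectability gives $x_0=0$. As $x$ maximizes $|x_0|$, we conclude that $\Omega\subset\cX_+\cap\cN=\{0\}$.

(b) Identify $\R^2$ with $\mathbb C$. Take $A_p=a+\ii\omega_+$ with $a>0$, $B_p=C_p=1$ and $S=-\ii\omega_0$. Put $\omega=\omega_0+\omega_+$ and choose $0<T_1<T_2-\pi/\omega$. The convex hull of $\{e^{\ii\omega h}:h\in\cI\}$ is then a neighborhood of zero. For large $a$ we therefore have a convex combination
\[
1=\sum_i\mu_ie^{(a+\ii\omega)h_i},\qquad h_i\in\cI .
\]
Let $\Pi$ solve \eqref{eq:Pi} with $E_p=0$ and $F_p=I$, and put $x(\zeta)=\col(\zeta,0)-\Pi\zeta\in\cN$. Its two terms lie in $\cX_+$ and $\cX_0$, so $x(\zeta)\ne0$ for $\zeta\neq0$. Moreover,
\[
x(\zeta)=\sum_i\mu_ie^{Ah_i}x(e^{\ii\omega_0h_i}\zeta).
\]
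Thus $\{x(\zeta):|\zeta|\le1\}$ is a nonzero self-covering set.

(c) Put $A_+=A|_{\cX_+}$. The matrices $e^{-A_+s}$, $s\in[0,\delta]$, span the algebra of real polynomials in $A_+$, as one sees by differentiating at $s=0$. Their symmetric convex hull is therefore a neighborhood of zero in this algebra. It contains $e^{-A_+T_2}$ for all large $T_2$. Multiplying by $e^{A_+T_2}$ gives
\[
I\in\conv\{\pm e^{A_+h}:h\in[T_2-\delta,T_2]\}.
\]
Hence the segment $[-x,x]$ is self-covering for every $x\in\cX_+\cap\cN$.
\end{proof}

In the simplest instance of case (c), the limit can be computed exactly.

\begin{myproposition}\label{pr:two}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $p=1$ and $S=0$. Suppose that $A_p$ has simple eigenvalues $0<a<b$, and that all its other eigenvalues have negative real part. Then Problem~\ref{prob} is solvable if and only if
\begin{equation}\label{eq:two}
\frac{e^{bT_2}+1}{e^{aT_2}+1}<\frac{e^{bT_1}-1}{e^{aT_1}-1}.
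\end{equation}
\end{myproposition}
\begin{proof}
By \eqref{eq:stable} we may discard $\cX_-$. By detectability there are coordinates $(x_0,x_a,x_b)$ with $A=\operatorname{diag}(0,a,b)$ and $C=[1\ 1\ 1]$. Let $\kappa>1$ be the right side of \eqref{eq:two}. Convexity of $t\mapsto t^{b/a}$ gives
\begin{equation}\label{eq:kap}
e^{bh}-1\ge\kappa(e^{ah}-1)\qquad\forall h\in\cI .
\end{equation}

Suppose that \eqref{eq:two} fails. The ratio $(e^{bh}+1)/(e^{ah}+1)$ is less than $\kappa$ at $T_1$, so it equals $\kappa$ at some $h\in\cI$. There is then $t>0$ with $e^{\lambda h}+1=t(e^{\lambda T_1}-1)$ for both $\lambda=a$ and $\lambda=b$. For $x=(0,1,-1)$ this reads
\[
x=\tfrac{t}{1+t}e^{AT_1}x+\tfrac1{1+t}e^{Ah}(-x).
\]
Hence $[-x,x]$ is self-covering.

Conversely, let $\Omega\ne\{0\}$ be self-covering, and put $c=\max_\Omega|x_0|$. The slice $\Omega\cap\{x_0=-c\}$ is a segment on which $x_a+x_b=c$. By Lemma~\ref{lm:face}, its points are represented in \eqref{eq:rep} by points of the same segment. So neither $x_a$ nor $x_b$ has a positive minimum on it. Its endpoints can thus be written
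\[
y=(-c,\,y_a,\,-y_b),\qquad y'=(-c,\,-y_a',\,y_b'),
\]
with $y_b,y'_a\ge0$ and $y_a,y_b'>0$. The strict inequalities follow from $y_a=y_b+c$ and $y_b'=y_a'+c$ if $c>0$, and from symmetry and $\Omega\ne\{0\}$ if $c=0$.

Write $y'=\sum_ie^{Ah_i}(\mu_iy'+\nu_iy)$, with nonnegative weights of total sum one. For $\lambda\in\{a,b\}$ this gives
\[
y'_\lambda\sum_i\mu_i(e^{\lambda h_i}-1)=\sum_i\nu_i(y_\lambda e^{\lambda h_i}+y'_\lambda).
\]
The equation for $b$ shows that some $\nu_i>0$. The equation for $a$ then shows that $y'_a>0$. Representing $y$ instead gives $y_b>0$ in the same way.

Put $r_\lambda=y_\lambda/y'_\lambda$. By \eqref{eq:kap},
\[
\sum_i\nu_i(r_be^{bh_i}+1)\ge\kappa\sum_i\nu_i(r_ae^{ah_i}+1).
\]
So $r_be^{bh}-\kappa r_ae^{ah}\ge\kappa-1$ for some $h\in\cI$. The left side increases with $h$ once it is positive, so we may take $h=T_2$. Exchanging $y$ and $y'$ gives the same inequality with $1/r_\lambda$ in place of $r_\lambda$. With $\alpha=\kappa e^{aT_2}$ and $\beta=e^{bT_2}$, we have
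\[
r_b\beta-r_a\alpha\ge\kappa-1,\qquad\beta/r_b-\alpha/r_a\ge\kappa-1 .
\]
These imply $\beta>\alpha$. Multiplying them and using $r_a/r_b+r_b/r_a\ge2$ gives $(\beta-\alpha)^2\ge(\kappa-1)^2$. Hence $e^{bT_2}+1\ge\kappa(e^{aT_2}+1)$, so \eqref{eq:two} fails. Theorem~\ref{th:main} completes the proof.
\end{proof}

\subsection{Illustrative Examples}
\emph{Example 1 (the plant of \cite{BFY}).} Let
\[
A_p=\begin{bmatrix}-2&1\\0&-0.8\end{bmatrix},\quad B_p=\begin{bmatrix}0\\1\end{bmatrix},\quad C_p=\begin{bmatrix}10&0\end{bmatrix},
\]
and let $S$ be the harmonic oscillator with eigenvalues $\pm\ii$. The outputs $Ce^{At}x$, $x\in\cX_1$, are the sinusoids of frequency one. By Theorem~\ref{th:neutral}, a regulator exists if and only if $[T_1,T_2]$ contains no integer multiple of $\pi$. It can be chosen with the dimensions used in \cite{BFY}. For $T_1=0.1$ the condition is $T_2<\pi$.

\emph{Example 2 (quadratic functions do not suffice).} Keep this $S$. Let $A_p=a>0$, $B_p=C_p=1$ and $\cI=[\pi/6,5\pi/6]$. By Theorem~\ref{th:unstable}(a), a robust regulator exists for every $a$. We show that for large $a$ no quadratic norm has Property~\ref{pp}.

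Choose coordinates $(y,x_+)\in\mathbb C\times\R$ with $\dot y=\ii y$, $\dot x_+=ax_+$ and $Cx=x_+-\re y$. A positive definite quadratic form is
\[
c_0|y|^2+\re(c_1y^2)+2x_+\re(c_2y)+c_3x_+^2,\qquad c_3>0 .
\]
Apply Property~\ref{pp} at $(e^{\ii\phi},\cos\phi)$ and drop the nonnegative increment of the last term. With $\zeta=e^{2\ii\phi}$ and $g(h)=e^{(a+\ii)h}-1$, we get
\begin{equation}\label{eq:ex}
\re\big[c_1(e^{2\ii h}-1)\zeta+c_2g(h)(1+\zeta)\big]<0
\end{equation}
for $h\in\cI$ and $|\zeta|=1$. By convexity this holds for $|\zeta|\le1$.

Put $\varpi=e^{2\pi\ii/3}$, $\gamma=g(T_1)/g(T_2)$ and
\[
\zeta_2=-\frac{1+4\gamma}{1-\varpi\gamma},\qquad\zeta_1=-\frac{\varpi\zeta_2}{4}.
\]
As $a\to\infty$, we have $\gamma=\epsilon\bar\varpi(1+o(1))$ with $\epsilon=e^{-2\pi a/3}$. Hence $|\zeta_2|=1-\epsilon+o(\epsilon)$, and both points lie in the unit disc for large $a$. Add four times \eqref{eq:ex} at $(T_1,\zeta_1)$ to \eqref{eq:ex} at $(T_2,\zeta_2)$. Since $e^{2\ii T_2}-1=\varpi(e^{2\ii T_1}-1)$, the coefficients of $c_1$ and $c_2$ both vanish. This gives $0<0$.

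Now let $V(x,x_c,\theta,\tau)$ be positive definite and quadratic in $(x,x_c,\theta)$, strictly decreasing along nonzero flows of $\mathcal H_{cl}$, and nonincreasing at jumps. The function used in \cite[Theorem~2]{BFY} is of this type. For $x\in\cN$, a jump and a flow take $(x,0,0,0)$ to $(e^{Ah}x,0,0,0)$. So $V(\cdot,0,0,0)^{1/2}$ would be a quadratic norm with Property~\ref{pp}. For large $a$, therefore, no such $V$ exists for any controller \eqref{eq:pre}, whatever its order and however $V$ depends on $\tau$.

\emph{Example 3 (observability does not suffice).} Let $A_p=\operatorname{diag}(1,2)$, $B_p^\top=C_p=[1\ 1]$, $S=0$ and $T_1=0.1$. By Proposition~\ref{pr:two}, a regulator \eqref{eq:reg} exists if and only if
\[
e^{2T_2}+1<(e^{0.1}+1)(e^{T_2}+1),
\]
that is, $T_2<0.932\ldots$. On the other hand, a nonzero function $c_0+c_1e^t+c_2e^{2t}$ has at most two real zeros. For every $T_2$, any three samples, together with their times and the input, thus determine the state of the extended plant. The limit on $T_2$ comes from the use of constant matrices.

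\section{Conclusion}\label{sec:con}
Under the classical assumptions, output regulation with constant matrices and aperiodic samples is possible exactly when some norm decreases over every admissible flow of the extended plant that starts with zero error. In that case the pre-processing architecture, with a holding device of sufficient dimension, gives a robust solution. Otherwise a nonzero self-covering set excludes every regulator of the form \eqref{eq:reg}.

Some questions remain open. We have no a priori bound on the dimensions in Proposition~\ref{pr:design}, and the iteration in Theorem~\ref{th:main}(iii) terminates only when the problem is solvable. We also do not know whether $n_\theta=p$ always suffices for exponentially unstable plants when the order of the stabilizer is free.

\end{document}
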